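# Learning Randomly Perturbed Finite Automata with an Almost Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known polynomial-time algorithms for learning an $n$-state deterministic finite automaton from membership and equivalence queries ask at least quadratically many queries in the worst case. We show that a slight random perturbation of the target removes this cost. Take any automaton over a fixed alphabet, and switch each state between accepting and rejecting, independently, with probability $\sigma\le 1/2$. If $\sigma=n^{-o(1)}$, a new randomized polynomial-time algorithm identifies the resulting language exactly, and with high probability asks $n^{1+o(1)}\log m$ queries, where $m$ is the length of the longest counterexample. Its hypotheses are automata with $n^{1+o(1)}$ states, and the teacher may be adversarial. We also prove that the exponent 1 is optimal, that the condition on $\sigma$ is necessary for polynomial-time learners, and that algorithms which build an observation pack still need $n^{2-o(1)}$ queries on some perturbed targets whenever $\sigma=o(1)$.

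## 1 Introduction

Angluin [Ang87] proved that deterministic finite automata (dfa) are learnable in polynomial time from membership and equivalence queries. For $n$ states, $k$ letters and counterexamples of length at most $m$, the version of Rivest and Schapire [RS93] asks $O(kn^2+n\log m)$ queries. Later algorithms [KV94, IHS14, VGRW22] have not lowered this bound.

Balcázar, Díaz, Gavaldà and Watanabe [BDGW97] explained the classical algorithms as implementations of one structure, the observation pack, which holds a separating experiment for each pair of states. They also showed that $\Omega(kn^2)$ membership queries are necessary when equivalence queries are few; see [KGV23] for a sharper bound. The information to be acquired is much less. The halving algorithm [Ang88] asks $O(kn\log n)$ queries, matching the lower bound of [IT93], but it uses exponential time and enormous hypotheses. It is natural to ask whether the quadratic cost of efficient learning is due to a few exceptional automata.

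We study this question by smoothed analysis [ST04]. An adversary chooses the whole automaton, and then the label (accepting or rejecting) of each state is flipped with probability $\sigma$. The teacher answers truthfully about the perturbed automaton and chooses counterexamples as it likes. Our main result is a randomized polynomial-time algorithm that, with high probability, asks
$$
k^{O(1)}\cdot n\cdot 2^{O\left(\sqrt{\log n\,\cdot\,\log(\log(kn)/\sigma)}\right)}\cdot\log m
$$
queries. For a fixed alphabet this is $n^{1+o(1)}\log m$ whenever $\sigma=n^{-o(1)}$. We prove that, for smaller $\sigma$, no polynomial-time learner achieves such a bound.

The case $\sigma=1/2$, an arbitrary graph with random labels, has a long history. Trakhtenbrot and Barzdin [TB73] showed that words of logarithmic length then suffice to distinguish states. Freund et al. [FKRRSS97] learn such automata from random walks. Closest to our work, Angluin, Becerra-Bonache, Dediu and Reyzin [ABDR09] learn with about $kn^{1+2/s}$ queries, and without counterexamples, when each state displays a random label from a set of size $k^s$. That bound is almost linear only for a growing number of labels. With the two labels of a dfa we know of no earlier subquadratic bound, even for $\sigma=1/2$.

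A better analysis of the classical algorithms would not give our result: for small $\sigma$, we show that a perturbed automaton may have only nearly quadratic observation packs. Our algorithm therefore gives up keeping its states pairwise separated. Its hypotheses are dfa with many duplicated states, and it may ask more than $n$ equivalence queries. Most of the work consists in showing that the duplicates stay few.

Section 3 isolates the one property of perturbed automata that we use. Sections 4 and 5 give the algorithm and its analysis, and Section 6 the lower bounds.

## 2 Preliminaries

Logarithms are in base 2, $\lambda$ is the empty word, and the alphabet $\Sigma$ has $k\ge2$ letters. A dfa $\mathcal M$ has a set $Q$ of states, an initial state $q_0$, and a labeling $f:Q\to\{0,1\}$ that marks the accepting states. We write $qz$ for the state reached from $q$ by reading $z$. The *state of* a word $x$ is $q_0x$.

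For $0<\sigma\le1/2$, the random dfa $\mathcal M_\sigma$ is obtained from $\mathcal M$ by flipping each label independently with probability $\sigma$. Our bounds refer to the number $n\ge2$ of states of $\mathcal M$; neither automaton has to be minimal.

We write $T(x)\in\{0,1\}$ for membership of $x$ in the target language $T$. A membership query asks for $T(x)$. An equivalence query proposes a dfa, and receives either YES or a word on which that dfa is wrong. The teacher knows the target and everything that has happened so far, but not the learner's future coin tosses.

Bounds that involve $m$ are meant to hold at every moment, where $m$ is the larger of 2 and the length of the longest counterexample received up to that moment. A learner runs in *polynomial time* if its time is bounded, in this sense, by a polynomial in $k$, $m$ and the size of the minimal dfa for $T$.

We use counterexamples only through the binary search of Rivest and Schapire. It does not require the states of the hypothesis to be distinguishable.

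**Lemma 2.1** [RS93] *Let $H$ be a dfa in which each state $s$ carries a word $\bar s$. Suppose that the initial state carries $\lambda$, and that $s$ accepts if and only if $\bar s\in T$. Given a counterexample, $O(\log m)$ membership queries find a transition from some $s$ to some $s'$ on a letter $a$, and a word $v$, such that $T(\bar sav)\ne T(\bar s'v)$.*

*Proof.* Let $s_i$ be the state of $H$ after $i$ letters of the counterexample $w$, and let $v_i$ be the rest of $w$. The sequence $T(\bar s_iv_i)$ begins with $T(w)$ and ends with the answer of $H$ on $w$. Binary search finds two consecutive terms that differ. □

## 3 Thin Automata

Suppose that we explore a small tree of words from many different states, and see the same labels every time. If these explorations went through many different states, many independent coin tosses would have had to cooperate. So we expect them to run mostly inside a small common set.

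To make this precise, call a sequence $Z=(z_1,\dots,z_r)$ of distinct words a *tree* if $z_1=\lambda$ and every other word is an earlier one followed by a letter. A *pattern* for $Z$ is a string $\ell\in\{0,1\}^r$. A state $q$ *follows $\ell$ up to $j$* if $f(qz_i)=\ell_i$ for all $i\le j$. Put
$$
V_\ell(q)=\{\,qz_j \mid q \text{ follows } \ell \text{ up to } j\,\}.
$$

**Definition 3.1** *A dfa is $D$-thin if, for every tree of $r$ words and every pattern $\ell$ for it, there is a set $Y$ of at most $rD$ states such that $|V_\ell(q)\setminus Y|\le D$ for every state $q$. We call $Y$ a kernel for $\ell$.*

A dfa with $n$ states is trivially $n$-thin. After a perturbation much more is true.

**Theorem 3.2** *For every dfa $\mathcal M$ with $n$ states, with probability at least $1-1/n$ the automaton $\mathcal M_\sigma$ is $D$-thin for $D=\lceil\ln(4kn^4)/\sigma\rceil$.*

*Proof.* For $r\ge n$ take $Y=Q$. For $r<n$ we build $Y$ greedily, as in the proof of the sunflower lemma [ER60]. Start with $Y=\emptyset$. While some $q$ has $|V_\ell(q)\setminus Y|>D$, add $D$ states of $V_\ell(q)\setminus Y$ to $Y$. If this stops in fewer than $r$ steps, we have a kernel.

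Otherwise there are a tree $Z$ of $r$ words, a pattern $\ell$, states $p_1,\dots,p_r$ and indices $j_1,\dots,j_r$ such that:

1. the set $\{p_iz_j\mid i\le r,\ j\le j_i\}$ has at least $rD$ elements;
2. each $p_i$ follows $\ell$ up to $j_i$.

There are at most $(rk)^r\,2^r\,(nr)^r\le(2kn^3)^r$ choices for these objects. Condition 1 depends only on the transitions. When it holds, condition 2 prescribes the labels of at least $rD$ states. A state has a prescribed label with probability at most $1-\sigma$, so condition 2 has probability at most $e^{-\sigma rD}\le(4kn^4)^{-r}$. The total probability of failure is at most $\sum_{r\ge1}(2n)^{-r}\le1/n$. □

The theorem covers all trees at once. This matters because our trees will depend on the choices of a teacher who knows the labels.

### 3.1 Private Indices

A learner does not know in advance which pattern a state will follow. We need kernels that are selected by the labels seen so far.

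Fix a tree $Z=(z_1,\dots,z_r)$. The $j$-th *signature* of $q$ is $c_j(q)=f(qz_1)\cdots f(qz_j)$. Given a set of states $Y_c$ for each signature $c$, we say that the index $j$ is *private for $q$* if
$$
qz_j\notin Y_{c_j(q)}\qquad\text{and}\qquad qz_j\ne qz_i\ \text{ for all } i<j .
$$

**Lemma 3.3** *In a $D$-thin dfa with at most $n$ states, the sets $Y_c$ can be chosen so that each has at most $rD$ elements and every state has at most $D(1+\log n)$ private indices.*

*Proof.* We use the "smaller half" argument of [Hop71]. Fix one kernel for each pattern. Let $Q_c$ be the set of states that have $c$ as a signature. Extend $c$ to a pattern $\hat c$ one bit at a time, always appending the bit that leaves the larger set of states, and 0 in case of a tie. Let $Y_c$ be the kernel for $\hat c$.

Take a state $q$ and write $c_j=c_j(q)$. If $\hat c_{j+1}\ne\hat c_j$, then the last bit of $c_{j+1}$ is not the preferred one, so $|Q_{c_{j+1}}|\le|Q_{c_j}|/2$. All these sets contain $q$. Hence there are at most $1+\log n$ different patterns among the $\hat c_j$.

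Let $\ell$ be one of them, with kernel $Y$. If $\hat c_j=\ell$, then $q$ follows $\ell$ up to $j$. So the private indices $j$ with $\hat c_j=\ell$ give distinct states $qz_j$ of $V_\ell(q)\setminus Y$, and there are at most $D$ of them. □

The learner never computes these sets. They appear only in the analysis.

## 4 A Hierarchy of Narrow Tables

In the classical algorithms a word must be separated from all known states before it becomes a state. Here it will be compared with only a few other words. If it differs from all of them, it is usually passed on to a smaller table. Copies of one state will mostly take the same few routes through the tables, and so they will meet in a table small enough to compare everything.

For now the learner is given integers $n\ge2$ and $1\le D\le n$, and the target is accepted by a $D$-thin dfa with at most $n$ states. Section 5.1 removes the need to know these numbers. Define
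$$
\begin{aligned}
&E=\lceil D(1+\log n)\rceil, && d=\left\lceil\sqrt{\log n/\log(2E)}\,\right\rceil, && K=\lceil n^{1/d}\rceil,\\
&R=6kEK, && A=(2E)^{d+1}, && C=4kRA,\\
&N=RACn, && \varepsilon=1/(2kR^2A), && \Lambda=\lceil\log(2N^4)\rceil,
\end{aligned}
$$
and $P=2RD\Lambda/\varepsilon$. Note that $P\ge C$. The hierarchy will have levels $0,\dots,d$, and the capacity of its tables will drop by a factor $K$ at each level. We will see that $R$ bounds the width of a table, and $N$ the total number of entries.

### 4.1 Cells and Their Candidates

A *table* has a list of rows and a list of columns, both indexed by words. The same word may index several rows. The columns $z_1,z_2,\dots$ form a tree, which at first consists of $\lambda$ alone. Rows and columns are only ever appended.

The *cell* in row $u$ and column $j$ carries the word $uz_j$. Its label $T(uz_j)$ is obtained by a membership query when the cell is created. Two cells have the same *context* if they are in the same table and the same column $j$, and their rows have the same labels in columns $1,\dots,j$.

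There is one *top table*, at level 0. Each column of a table of level $i<d$ owns a *subtable* of level $i+1$, created when first needed. Put $C_i=CK^{d-i}$. A table of level $i\ge1$ is *full* when it has $C_i$ rows.

A new cell is *waiting*. Later it may be *released*, and at that moment it may also be *marked*. The *candidates* of a waiting cell are:

- the earlier cells of its own row;
- the cells of its context that have been marked so far.

A candidate is *crossed out* for that cell when we find a suffix on which the words of the two cells behave differently. A waiting cell *points to* its first candidate that is not crossed out. It can be released only when there is no such candidate.

### 4.2 Releasing a Cell

Cells are released one at a time. Suppose that the cell in row $u$ and column $j$ is the $t$-th to be released in its context. We first mark it with probability $\min(1,P/t)$, the rate used in reservoir sampling [Vit85]. Then we apply the first of the following rules that fits. Two of them turn the cell into a *node*, that is, a state of the hypothesis, with one *successor* cell for each letter.

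1. *Restart.* If $t\le P$, the cell becomes a node. For each letter $a$, add a row $uz_ja$ to the top table. The first cell of that row is the $a$-successor.
2. *Pass.* If the subtable of column $j$ is not full, add the row $uz_j$ to it. From now on the cell points to the first cell of that row.
3. *Unfold.* Otherwise, add the columns $z_ja$, $a\in\Sigma$, to the table of the cell, unless they are already there. The cell becomes a node, and its $a$-successor is the cell of row $u$ in column $z_ja$.

A table of level $d$ has at most $C\le P$ rows, so only rule 1 is used in it. In rules 1 and 3, the word of the $a$-successor is the word of the node followed by $a$.

Initially the top table has the single row $\lambda$. Its cell has no candidates, so it is released and becomes the *initial node*.

### 4.3 Hypotheses and Counterexamples

We release cells until none can be released. Then every cell is a node or points to another cell.

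Following pointers always leads to a node. Indeed, a waiting cell points to an earlier cell in its row or to a released cell of its table. A released cell is a node or points into a table of the next level.

The hypothesis has the nodes as its states, and those with label 1 accept. The transition from a node on $a$ goes to the node at the end of the chain of pointers that starts at its $a$-successor. We ask an equivalence query with this dfa, and stop if the answer is YES.

Otherwise, Lemma 2.1 gives one such chain and a word $v$ that separates the words at its two ends. A second binary search, along the chain, finds a cell that $v$ separates from the cell it points to. The pointers made by rule 2 join cells with equal words, so this cell is waiting. We cross out the candidate it points to, and go back to releasing cells.

This completes the description. Each counterexample crosses out one candidate of one cell. Words with the same state cannot be separated, so we have the following fact.

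**Lemma 4.1** *The state of a released cell differs from the states of the earlier cells in its row, and from the states of all cells marked in its context before its release.*

## 5 Query Complexity of the Algorithm

We must bound the number of cells and the number of candidates of each. We first check that random marking prevents any one state from being released often in a context.

**Lemma 5.1** *With probability at least $1-1/n$, the following hold as long as at most $N$ cells have been released.*

*(a) If $t>P$ cells of a context have been released, at most $\varepsilon t/(RD)$ of them have any given state.*

*(b) No context has more than $6P\Lambda$ marked cells.*

*Proof.* Number the contexts in the order of their first release. Only the first $N$ matter. Put $\eta=\varepsilon/(RD)$, so that $\eta P=2\Lambda$.

Fix a context, a state $y$, and $t$ with $P<t\le N$. Suppose that more than $\eta t$ of the first $t$ cells released in the context have state $y$. By Lemma 4.1, the first $\lfloor\eta t\rfloor\ge\eta t/2$ of these were all left unmarked. Each is marked with probability at least $P/t$, whatever happened before. So this event has probability at most
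$$
(1-P/t)^{\eta t/2}\le e^{-\Lambda}\le 1/(2N^4).
$$
There are at most $N^3$ choices of the context, $y$ and $t$. Thus (a) fails with probability at most $1/(2N)$.

The number of marks in a context is at most a sum of independent indicators whose mean is $\sum_{t\le N}\min(1,P/t)\le P\Lambda$. By the Chernoff bound, this sum reaches $6P\Lambda$ with probability at most $2^{-6P\Lambda}\le 1/(2N^4)$. So (b) also fails with probability at most $1/(2N)$. □

The next lemma is the heart of the proof. Rows of the top table give rise to restarts, and restarts give rise to new rows of the top table. We show that this feedback dies out.

**Lemma 5.2** *Suppose that the target is accepted by a $D$-thin dfa with at most $n$ states, and that (a) holds. Then, after each release, every table has at most $R/2$ columns and there are at most $N$ cells in total.*

*Proof.* Both claims hold initially. Assume that they hold before some release. It is then one of the first $N$ releases, so (a) applies just after it. A release adds at most $k\le R/2$ columns, so every table now has at most $R$ columns. All the counts below refer to this moment.

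*One table.* Apply Lemma 3.3 to the present columns of a table. The labels that define the context of a cell are a signature of the state of its row. So each context has its own set $Y_c$, with at most $RD$ elements.

Call a cell *stray* if it was released by rule 2 and its column is not private for the state of its row. By Lemma 4.1, its state does not occur earlier in the row. Its state must therefore lie in the set $Y_c$ of its context.

A context with $t\le P$ released cells has no stray cells. If $t>P$, then by (a) it has at most $|Y_c|\cdot\varepsilon t/(RD)\le\varepsilon t$ of them. Hence a table with $\rho$ rows has at most $\varepsilon R\rho$ stray cells. Each row has at most $E$ private columns. So the number of rows that the table has passed to its subtables is at most
$$
E\rho+\varepsilon R\rho\le 2E\rho. \tag{1}
$$

*One level.* Let $M_i$ be the total number of rows at level $i$. By (1), $M_i\le(2E)^iM_0$.

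Let $S_i$ be the number of pairs $(\tau,q)$ such that $\tau$ is a table of level $i$ that has a row with state $q$. Clearly $S_0\le n$. When a row of $\tau$ with state $q$ passes its cell in column $j$, the resulting pair at level $i+1$ is determined by $\tau$, $q$ and $j$. Either $j$ is private for $q$ or the cell is stray. Therefore
$$
S_{i+1}\le E\,S_i+\varepsilon R\,M_i .
$$
By induction, $S_i\le(2E)^i(n+\varepsilon RM_0)$. Summing over the levels,
$$
\sum_{i=0}^d S_i\le A\,(n+\varepsilon RM_0). \tag{2}
$$

*Restarts.* Take two cells in the same column of the same table, in rows with the same state. They have the same context and the same state. A cell released by rule 1 is always marked, so by Lemma 4.1 they cannot both have been released by rule 1. Rule 1 has thus been applied at most $R\sum_iS_i$ times.

Each application adds $k$ rows to the top table. By (2) and the choice of $\varepsilon$,
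$$
M_0\le 1+kRA\,(n+\varepsilon RM_0)=1+kRAn+M_0/2 .
$$
It follows that $M_0\le4kRAn=Cn$.

*Conclusion.* The number of cells is at most $R\sum_iM_i\le RAM_0\le N$.

Since $Cn\le CK^d=C_0$, every table of level $i$, the top one included, has at most $C_i$ rows. If $i<d$, then by (1) at most $2EC_i/C_{i+1}=2EK$ of its subtables are full. Each full subtable causes at most $k$ new columns, and there is no other source of columns. So every table has at most $1+2kEK\le R/2$ columns. □

**Theorem 5.3** *Suppose that the target is accepted by a $D$-thin dfa with at most $n$ states, where $D\le n$. Against any teacher, with probability at least $1-1/n$, the algorithm of Section 4 identifies it after creating at most $N$ cells and asking at most*
$$
B(n,D)=1+N(R+6P\Lambda)\le k^{O(1)}\cdot n\cdot2^{O\left(\sqrt{\log n\,\cdot\,\log(2D\log n)}\right)}
$$
*equivalence queries, and $O\big(B(n,D)\log(Nm)\big)$ membership queries.*

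*Proof.* Assume (a) and (b). There are at most $N$ cells, and each has at most $R+6P\Lambda$ candidates over the whole run. Every counterexample crosses out a new one. So some equivalence query among the first $B(n,D)$ is answered YES.

We spend one membership query on each cell. We spend $O(\log m+\log N)$ on each counterexample, since a chain of pointers has at most $N$ cells.

It remains to estimate $B(n,D)$. Let $G=2^{\sqrt{\log n\cdot\log(2E)}}$. The choice of $d$ gives $K\le2G$ and $A\le(2E)^2G$. Since $D\le n$, we have $\log(2E)=O(\log n)$, and so $2E\le G^{O(1)}$. Also $D\le E$ and $\log n\le E$. Hence $R$, $A$, $C$, $\Lambda$ and $P$ are all at most $(kG)^{O(1)}$, and $B(n,D)\le n\,(kG)^{O(1)}$. □

### 5.1 Learning Without the Parameters

We can now prove the main result.

**Theorem 5.4** *There is a randomized polynomial-time learner, given only the alphabet, that identifies every regular language exactly and has the following property. For every dfa $\mathcal M$ with $n$ states, every $0<\sigma\le1/2$ and every teacher, with probability at least $1-2/n$ over the perturbation and the learner's coins, it learns $L(\mathcal M_\sigma)$ with at most $F\log m$ queries and with hypotheses of at most $F$ states, where*
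$$
F=k^{O(1)}\cdot n\cdot 2^{O\left(\sqrt{\log n\,\cdot\,\log(\log(kn)/\sigma)}\right)}.
$$

*Proof.* Work in stages $s=1,2,\dots$. In stage $s$, run the algorithm of Section 4 afresh for each pair of powers of two $(n',D')$ with $n'\ge2$, $1\le D'\le n'$ and $B(n',D')\le2^s$. Abandon a run when it is about to exceed the number of cells or of equivalence queries stated in Theorem 5.3. Stage $s$ consists of at most $(s+1)^2$ runs. Each asks $O(2^s(s+\log m))$ queries, with hypotheses of at most $2^s$ states.

By Theorem 3.2, with probability at least $1-1/n$ the automaton $\mathcal M_\sigma$ is $D$-thin for $D=\min(n,\lceil\ln(4kn^4)/\sigma\rceil)$. Round $n$ and $D$ up to powers of two $n'$ and $D'$. This pair is tried in stage $\lceil\log B(n',D')\rceil$, and that run succeeds with probability at least $1-1/n$. Summing over the stages up to this one gives the stated bounds.

To obtain polynomial time on every target and for every outcome of the coins, alternate the queries of this procedure with those of the algorithm of [RS93]. Stop when either receives YES. This at most doubles the number of queries. It also keeps that number polynomial in $k$, $m$ and the size of the minimal dfa. The time between two queries is polynomial in $k$, $m$ and the number of queries already asked, because every cell costs a query and no cell carries a word longer than the number of cells. □

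For a fixed alphabet, $F=n^{1+o(1)}$ when $\sigma=n^{-o(1)}$. For $\sigma=n^{-\alpha}$ with $\alpha>0$ fixed, $F=n^{1+O(\sqrt\alpha)}$, which is still subquadratic if $\alpha$ is small.

## 6 Lower Bounds and Open Problems

We now examine how much of Theorem 5.4 could be improved. The automata below can be padded with unreachable states so that they have exactly $n$ states.

The exponent cannot be less than 1, for the usual reason. Let every letter move along a path of $n$ states that ends in a loop, and choose the labels uniformly at random. They remain uniform after the perturbation. Fix a letter $a$, and let the teacher return the first misclassified word among $\lambda,a,\dots,a^{n-1}$ whenever there is one. Each query then reveals at most two new labels on average. After $n/20$ queries, with probability at least $4/5$, at least half of the labels are still unknown. So for some initial labeling the learner succeeds within $n/20$ queries with probability at most $1/5+2^{-n/2}$.

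Next we show that a new algorithm was needed. In [BDGW97], an observation pack is a set of labeled words with designated *access strings*. For any two access strings $s$ and $s'$, it contains words $sv$ and $s'v$ with different labels. Call a pack *complete* if its labels agree with the target and it has an access string for each state of the minimal dfa. The algorithms of [Ang87, RS93, KV94] end with a complete pack whose labels they have obtained from the teacher. We use a variant of the automaton in Theorem 7.3 of [BDGW97].

**Theorem 6.1** *Let $\sigma\le1/20$. For every large $n$ there is a dfa $\mathcal M$ with $n$ states over $\{0,1\}$ such that, with probability at least $1-10\sigma$, every complete observation pack for $L(\mathcal M_\sigma)$ contains $\Omega(n^{2-4\sigma})$ words.*

*Proof.* Take the largest $h$ with $3\cdot2^h-1\le n$, and let $\mathcal M$ accept $\{vv\mid|v|=h\}$. It has a state for each prefix shorter than $h$, a sink, and a state $p_v$ that accepts only $v$, for each $v$ with $|v|\le h$.

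Call a word $v$ of length $h$ *clean* if no $p_{v'}$, with $v'$ a suffix of $v$, is flipped. The number $X$ of clean words has mean
$$
\mu=2^h(1-\sigma)^{h+1}=\Omega(n^{1-2\sigma}).
$$
Two words whose longest common suffix has length $j$ share $j+1$ of these states. Therefore
$$
\mathbb E[X^2]/\mu^2\le\sum_{j\ge0}2^{-(j+1)}(1-\sigma)^{-(j+1)}=\frac1{1-2\sigma}.
$$
By Chebyshev's inequality, $X<\mu/2$ with probability at most $8\sigma/(1-2\sigma)\le9\sigma$. So, with probability at least $1-10\sigma$, we have $X\ge\mu/2$ and the sink is not flipped.

In that case $p_v$ still accepts exactly $\{v\}$, for every clean $v$. Let $s_v$ be the access string for this state. Only the suffixes $v$ and $v'$ separate $s_v$ from $s_{v'}$, so the pack contains $s_vv'$ or $s_{v'}v$. Different pairs give different words. Thus the pack has at least $\binom X2$ words. □

Finally, we show that the perturbation cannot be polynomially small. The proof combines equality testing modulo primes [Fre77] with the idea of approximate fingerprints [Ang90]: the language on which most possible targets agree has no small dfa.

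**Theorem 6.2** *Fix $k\ge2$ and $0<\alpha\le1$, and let $\sigma\le n^{-\alpha}$. For every randomized polynomial-time learner there are a dfa $\mathcal M$ with $n$ states and a teacher such that, with probability $1-o(1)$, the learner does not identify $L(\mathcal M_\sigma)$ within its first $n^{1+\alpha/3}$ queries, and all counterexamples up to that point have length $O(\log^2n)$.*

*Proof.* We use the letters 0 and 1; any others lead to a rejecting sink. Let $b=\lceil\log^2n\rceil$ and $J=\lceil n^{2\alpha/5}\rceil$. Read words of length $b$ as binary numbers. For each of the first $J$ primes $p$, put
$$
L_p=\{xy\mid|x|=|y|=b,\ x\equiv y \pmod p\},
$$
and let $L_0=\{xx\mid|x|=b\}$. For large $n$ the languages $L_p$ are distinct, and they all contain $L_0$. A word outside $L_0$ lies in at most $b$ of them, because a positive number below $2^b$ has at most $b$ prime factors.

The language $L_p$ has a dfa with $(2b+1)p$ states besides the sink. Together these automata have $O(bJ^2\log J)=o(n^\alpha)$ states.

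Choose $h$ with $n/4<2^h\le n/2$, and call the binary words of length $h$ *leaves*. For each leaf $w$ choose one of the primes, $g(w)$, uniformly and independently. The automaton $\mathcal M$ reads $w$ in a binary tree and enters the automaton for $L_{g(w)}$. With probability $1-o(1)$, no state outside the tree is flipped. We condition on this event and on the flips inside the tree, which are independent of $g$.

A *probe* of the leaf $w$ asks whether $v\in L_{g(w)}$, for some $v\notin L_0$. It *hits* if the answer is yes. The answer to a membership query is either independent of $g$ or given by one probe. Call a leaf *exposed* once it has been hit or has received at least $J/(2b)$ probes.

Given the outcomes of all probes so far, the prime of an unexposed leaf is uniform over more than $J/2$ values. So the next probe of that leaf hits with probability at most $2b/J$.

Now consider an equivalence query $H$. As long as all counterexamples have length $O(\log^2n)$, the time bound implies that $H$ has fewer than $2^b$ states, for large $n$. Then, for each leaf $w$, there are $x\ne x'$ of length $b$ such that $wx$ and $wx'$ lead to the same state of $H$. Hence, for some $v\in\{xx,x'x\}$, the answer of $H$ on $wv$ differs from the membership of $v$ in $L_0$.

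The teacher takes the first unexposed leaf $w$ and such a word $v$. If $v\in L_0$, then $wv$ is a counterexample. If not, the teacher probes $w$ with $v$. If the probe misses, $wv$ is again a counterexample. If it hits, the teacher goes on to the next unexposed leaf. When no unexposed leaf remains, it answers in any truthful way.

During $q\le n^{1+\alpha/3}$ queries, unexposed leaves receive at most $q+2^h$ probes: at most one miss per query and one hit per leaf. The expected number of leaves exposed by a hit is at most $(q+2^h)\,2b/J$. The number exposed by receiving many probes obeys the same bound. This bound is $o(n)$.

So, with probability $1-o(1)$, some leaf is still unexposed. In that case no equivalence query has been answered YES, and all counterexamples had length $h+2b$. Any dfa that the learner outputs is then correct with probability at most $2/J$. Averaging over $g$ gives a fixed automaton $\mathcal M$. □

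Together with Theorem 5.4, this determines how much perturbation is needed.

**Corollary 6.3** *Fix $k\ge2$, and let $0<\sigma(n)\le1/2$. The following are equivalent:*

*(a) $\sigma(n)=n^{-o(1)}$;*

*(b) some randomized polynomial-time learner, for every $n$-state dfa $\mathcal M$ and every teacher, learns $L(\mathcal M_{\sigma(n)})$ with $n^{1+o(1)}\log m$ queries, with probability $1-o(1)$.*

Several questions remain. Our upper bound is asymptotic, and its hidden factors are far too large for practical use. We do not know whether $n\,(\log n)^{O(1)}\log m$ queries suffice when $k$ and $\sigma$ are constant. For $\sigma=n^{-\alpha}$, the best exponent lies between $1+\alpha/3$ and $1+O(\sqrt\alpha)$. Our dependence on $k$ is polynomial, and one would like it to be linear. Lastly, it is open whether an almost linear number of queries suffices when the hypotheses may have at most $n$ states.

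## References

[ABDR09] D. Angluin, L. Becerra-Bonache, A.H. Dediu, and L. Reyzin, "Learning finite automata using label queries", in *Proc. 20th Intl. Conference on Algorithmic Learning Theory*, Springer LNAI 5809, 2009, 171–185.

[Ang87] D. Angluin, "Learning regular sets from queries and counterexamples", *Information and Computation*, Vol. 75, 1987, 87–106.

[Ang88] D. Angluin, "Queries and concept learning", *Machine Learning*, Vol. 2, 1988, 319–342.

[Ang90] D. Angluin, "Negative results for equivalence queries", *Machine Learning*, Vol. 5, 1990, 121–150.

[BDGW97] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "Algorithms for learning finite automata from queries: a unified view", in *Advances in Algorithms, Languages, and Complexity*, Kluwer, 1997, 53–72.

[ER60] P. Erdős and R. Rado, "Intersection theorems for systems of sets", *Journal of the London Mathematical Society*, Vol. 35, 1960, 85–90.

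[FKRRSS97] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R.E. Schapire, and L. Sellie, "Efficient learning of typical finite automata from random walks", *Information and Computation*, Vol. 138, 1997, 23–48.

[Fre77] R. Freivalds, "Probabilistic machines can use less running time", in *Proc. IFIP Congress 77*, North-Holland, 1977, 839–842.

[Hop71] J.E. Hopcroft, "An $n\log n$ algorithm for minimizing states in a finite automaton", in *Theory of Machines and Computations*, Academic Press, 1971, 189–196.

[IHS14] M. Isberner, F. Howar, and B. Steffen, "The TTT algorithm: a redundancy-free approach to active automata learning", in *Proc. Runtime Verification*, Springer LNCS 8734, 2014, 307–322.

[IT93] Y. Ishigami and S. Tani, "The VC-dimensions of finite automata with $n$ states", in *Proc. 4th Intl. Workshop on Algorithmic Learning Theory*, Springer LNAI 744, 1993, 328–341.

[KGV23] L. Kruger, B. Garhewal, and F. Vaandrager, "Lower bounds for active automata learning", in *Proc. 16th Intl. Conference on Grammatical Inference*, PMLR 217, 2023, 157–180.

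[KV94] M.J. Kearns and U.V. Vazirani, *An Introduction to Computational Learning Theory*, MIT Press, 1994.

[RS93] R.L. Rivest and R.E. Schapire, "Inference of finite automata using homing sequences", *Information and Computation*, Vol. 103, 1993, 299–347.

[ST04] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM*, Vol. 51, 2004, 385–463.

[TB73] B.A. Trakhtenbrot and Ya.M. Barzdin, *Finite Automata: Behavior and Synthesis*, North-Holland, 1973.

[VGRW22] F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann, "A new approach for active automata learning based on apartness", in *Proc. TACAS*, 2022. Also arXiv:2107.05419.

[Vit85] J.S. Vitter, "Random sampling with a reservoir", *ACM Transactions on Mathematical Software*, Vol. 11, 1985, 37–57.
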